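# On the Sample Size Needed to Evolve Monotone Conjunctions with a Bounded Drop in Performance

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Bernoulli$(p)^n$ distribution, each of $n$ variables is true independently with probability $p$. Diochnos (2021) proved that, for fixed $p\in(0,1/3]\cup\{1/2\}$, a (1+1) evolutionary algorithm evolves monotone conjunctions from $\widetilde{\mathcal O}(n^2/\varepsilon^4)$ examples. We determine, up to polylogarithmic factors, how far this can be improved. We assume fixed $p\le 1/2$, constant confidence, $n\ge\ln^4(1/\varepsilon)$, an arbitrary starting point, and a separate sample for every hypothesis evaluated. If performance may fall at most $\mu\in[\varepsilon,1]$ below its initial value, then the optimal total sample size is $\widetilde\Theta(n/(\mu\varepsilon^2))$. The lower bound holds for all Boolean representations, mutation operators and tolerances. Furthermore, suppose that one setup must serve every $p$ in a fixed interval $[\alpha,\beta]\subseteq(0,1/2]$ and that hypotheses are monotone conjunctions. Then the optimum is $\widetilde\Theta(n(\mu+\varepsilon)/(\mu\varepsilon)^2)$ for $\mu\in[\varepsilon^\kappa,1]$, where $\kappa=\ln\alpha/\ln\beta$. The upper bounds use two tolerances, the larger of order $\mu$ up to logarithms. At the smallest drop in each range, a retuned (1+1) evolutionary algorithm with one tolerance is optimal.

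## 1. Introduction

In the evolvability framework of Valiant (2009), a hypothesis approaches an unknown target through mutation and selection. The only feedback is an empirical estimate of how often each candidate agrees with the target. Algorithms of this kind are called *ecorithms*, and the number of examples that they consume measures how much experience evolution requires.

Diochnos (2021) analyzed the mutation mechanism of the (1+1) evolutionary algorithm (EA) on monotone conjunctions. At constant confidence, his total sample size is $\widetilde{\mathcal O}(n^2/\varepsilon^4)$ when the bias $p$ is known. With a *uniform setup*, which serves a set of biases between $\alpha$ and $1/2$, it is $\widetilde{\mathcal O}(n^2/\varepsilon^{4\lceil\log_2(1/\alpha)\rceil})$. We ask which parts of these bounds are necessary.

**Importance of the Problem and Motivation.** The answer depends on another issue discussed in the same paper. Simulated annealing profits from accepting worse solutions (Kalai & Vempala, 2006), and Paul Valiant (2014) asked whether evolution can profit similarly. Diochnos notes that his mechanism permits random walks but stops short of settling this. We show that for monotone conjunctions, the optimal sample size is governed by how far performance is allowed to fall.

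**Brief Overview of Contributions.** We prove a lower bound on the total sample size of every ecorithm in terms of its drop in performance. We match it, up to polylogarithmic factors, with ecorithms whose only state is a short monotone conjunction.

### 1.1 Models Related to Our Work

#### 1.1.1 Evolvability and Ecorithms

We write $1$ for TRUE and $0$ for FALSE, and $\mathcal B_{n,p}$ for the Bernoulli$(p)^n$ distribution. A representation computes a possibly randomized Boolean function, and $h(x)\in[0,1]$ is its probability of output $1$. Its *mass* is $w(h)=\mathbf E[h]$. For a target $c$,

$$\mathrm{err}(h)=w(h)+w(c)-2\,\mathbf E[hc],\qquad \mathrm{Perf}(h)=1-2\,\mathrm{err}(h).\tag{1}$$

We call $h$ *$\varepsilon$-optimal* if $\mathrm{Perf}(h)\ge1-\varepsilon$, that is, if $\mathrm{err}(h)\le\varepsilon/2$.

In each generation the ecorithm produces a finite neighborhood $N$ containing the current representation $h$. It also chooses positive weights and sample sizes for the members, and a tolerance $t\ge0$. Each member $h'$ receives an empirical performance $\nu(h')$ on its own fresh sample. Let

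$$\mathrm{Bene}=\{h'\in N:\nu(h')>\nu(h)+t\},\qquad \mathrm{Neut}=\{h'\in N:|\nu(h')-\nu(h)|\le t\}.\tag{2}$$

The next representation is drawn in proportion to the weights, from Bene if it is nonempty and from Neut otherwise. If $N=\{h\}$, no sample is needed. The *total sample size* is the sum of the sample sizes over all members and generations, as in Diochnos (2021).

An ecorithm is *proper* if every representation computes a monotone conjunction. Our lower bounds allow representations to carry extra memory. They also allow all of the ecorithm's choices to depend on its coin tosses and on the previously selected representations, with no limit on computation.

#### 1.1.2 Monotonic Evolution

Evolution is *monotonic* if performance never falls below its initial value (Feldman, 2009). It is *quasi-monotonic* if performance never falls more than $\varepsilon$ below that value (Kanade, Valiant, & Vaughan, 2010).

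### 1.2 Related Work

Valiant (2009) evolved monotone conjunctions under the uniform distribution with a swapping algorithm. Diochnos and Turán (2009) simplified the analysis, and Diochnos (2016) extended it to $\mathcal B_{n,p}$. On short hypotheses, that algorithm uses $\widetilde{\mathcal O}(1/\varepsilon^4)$ examples for each of $\widetilde{\mathcal O}(n)$ neighbors (see Kanade et al., 2010). Kanade et al. also showed that every ecorithm can be made quasi-monotonic at polynomial cost.

The lower bounds for evolvability that we know of mostly pass through statistical queries (Feldman, 2008) and show that a class is not evolvable at all. Examples are conjunctions under arbitrary distributions (Feldman, 2011) and monotone DNF under the uniform distribution (Foroughmand-Araabi & Goliaei, 2026). We know of no earlier bound relating sample size to drop in performance. The closest work in spirit is that of Doerr and Lengler (2017), on the cost of elitism in black-box optimization without noise.

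Our proofs borrow several ideas:

- Comparing a run with one in which the feedback is uninformative is standard for bandit and information-constrained learning (see Shamir, 2014).
- Lemma 1 is the level-one inequality of Talagrand and Chang, with the entropy proof of Impagliazzo, Moore, and Russell (2014).
- Resampling an offspring that equals its parent is advocated by Carvalho Pinto and Doerr (2018).
- A larger tolerance for long hypotheses already appears in Valiant (2009).

### 1.3 Bringing the Different Models Together

One parameter covers monotonic, quasi-monotonic and unrestricted evolution.

**Definition 1** (Drop). *A run $h_0,h_1,\dots$ succeeds with drop $\mu$ and total sample size $m$ if it reaches an $\varepsilon$-optimal $h_j$ using total sample size at most $m$, and $\mathrm{Perf}(h_i)\ge\mathrm{Perf}(h_0)-\mu$ for all $i\le j$. An ecorithm evolves monotone conjunctions with these parameters if, for every target and every $h_0$, its run succeeds with probability at least $1-\delta$.*

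Only selected representations are constrained, so rejected offspring may be arbitrarily bad. Our algorithms meet the usual, stronger requirement of being $\varepsilon$-optimal at a prescribed generation.

Valiant also asks that tolerances lie between polynomially related bounds. Our lower bounds do not need this, and Algorithm 1 has a single tolerance. Algorithm 2 has two. For $\mu=\varepsilon^x$ with fixed $x>0$, both lie between fixed positive powers of $\varepsilon$, the upper one fractional if $x<1$. For constant $\mu$ they are not polynomially related, as is permitted in the bounded-precision model of Diochnos (2021, Appendix B).

### 1.4 Contributions

In the following statements $\delta\le1/2$ is constant, $\varepsilon$ is small, and $n\ge\ln^4(1/\varepsilon)$.

**Theorem 1** (Informal Version of Theorem 6(a)). *For a fixed, known $p\le1/2$ and $\mu\in[\varepsilon,1]$, the least total sample size with which any ecorithm evolves monotone conjunctions with drop $\mu$ is $\widetilde\Theta(n/(\mu\varepsilon^2))$.*

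**Theorem 2** (Informal Version of Theorem 6(b)). *Fix $0<\alpha\le\beta\le1/2$ and let $\kappa=\ln\alpha/\ln\beta$. For proper ecorithms with a uniform setup for $p\in[\alpha,\beta]$, and for $\mu\in[\varepsilon^\kappa,1]$, the least total sample size is $\widetilde\Theta(n(\mu+\varepsilon)/(\mu\varepsilon)^2)$.*

The table omits polylogarithmic factors.

| Setting | Diochnos (2021) | Optimum, drop $\varepsilon^\kappa$ | Optimum, any drop |
|---|---|---|---|
| Known $p$ ($\kappa=1$) | $n^2/\varepsilon^4$ | $n/\varepsilon^3$ | $n/\varepsilon^2$ |
| Proper, uniform setup, $\beta=1/2$ | $n^2/\varepsilon^{4\lceil\kappa\rceil}$ | $n/\varepsilon^{2\kappa+1}$ | $n/\varepsilon^2$ |

First, the optimum for drop $\varepsilon^\kappa$ is attained by Diochnos's own mechanism, once it is retuned and stops evaluating copies of the parent (Theorem 4).

Second, his original algorithms also have drop at most $\varepsilon^\kappa$ (Section 6). An exponent of order $\log(1/\alpha)$ is unavoidable for all proper ecorithms with that drop and a uniform setup.

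Third, accepting worse descendants provably saves examples. The saving is a factor of about $1/\varepsilon$ under the uniform distribution. For proper ecorithms with a uniform setup, it is an arbitrarily large power of $1/\varepsilon$. This answers a sample-size version of Paul Valiant's question for Boolean functions.

## 2. Preliminaries

Throughout, $p\le1/2$ and $\varepsilon\le1$. The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in $n,1/\varepsilon,1/\delta,1/\mu$, and constants that depend on the fixed biases.

Let the target have $k$ variables and mass $W=p^k$. Its variables are *good* and the others are *bad*. Suppose a conjunction $h$ misses $u$ good variables and contains $r$ bad ones. Its mass $w=p^{|h|}$ satisfies $Wp^r\le w\le p^r$, and

$$\mathrm{err}(h)=W+w-2Wp^r=W+w(1-2p^u).\tag{3}$$

The following consequences of (3) are essentially those in Diochnos (2021, Section 3).

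- **(M1)** Adding a good variable lowers the error by $w(1-p)\ge w/2$. Removing one raises it by $w(1/p-1)\ge w$.
- **(M2)** Replacing a bad variable by a good one lowers the error by $2Wp^r(1/p-1)\ge2Wp^r$. The opposite swap raises it by $2Wp^r(1-p)\ge Wp^r$.
- **(M3)** If $u=0$, removing a bad variable lowers the error by $w(1/p-1)\ge w$.
- **(M4)** If $u\ge1$, then $\mathrm{err}(h)\ge W$, and adding any set of variables does not raise the error.

**Proposition 1** (Okamoto, 1959). *If $\hat z$ is the mean of $s$ independent Bernoulli$(z)$ variables, then $\mathbf{Pr}(|\sqrt{\hat z}-\sqrt z|>\xi)\le2e^{-s\xi^2}$.*

We use two elementary principles.

- *Counting.* If an event has conditional probability at least (at most) $\pi$ in every generation of some kind, then its expected number of occurrences in those generations is at least (at most) $\pi$ times their expected number.
- *Restarting.* If a hitting time has expectation at most $E$ from every state, then it exceeds $j\lceil2E\rceil$ with probability at most $2^{-j}$.

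### 2.1 The Algorithms

Each algorithm specifies a precision $\xi$ and a number of generations $g$, and sets

$$t=4\xi\sqrt\varepsilon,\qquad s=\lceil\xi^{-2}\ln(16g/\delta)\rceil .$$

The procedure $\mathtt{Select}(h,h',t')$ applies (2) to $\{h,h'\}$ with equal weights, tolerance $t'$ and sample size $s$. The total sample size is therefore at most $2gs$.

**Algorithm 1:** Mutator of the retuned (1+1) EA.

*Parameters:*
$$q=\lceil\log_{1/\beta}(3/\varepsilon)\rceil,\quad M=(q+1)^2,\quad \gamma=\frac{\alpha^q\sqrt\varepsilon}{18},\quad \xi=\frac{\gamma}{3M},\quad g=\lceil2enqM\rceil\lceil\log_2(2/\delta)\rceil.$$

*Input:* a monotone conjunction $h$ with $|h|\le q$, viewed as a string of $n$ bits.

1. Obtain $h'$ by flipping each bit of $h$ independently with probability $1/n$. Redraw until $h'\ne h$ and $|h'|\le q$.
2. Return $\mathtt{Select}(h,h',t)$.

The second algorithm exploits (M2): a useful swap is easiest to detect when $h$ has few bad variables. It occasionally accepts a short hypothesis of lower performance, and then grows it slowly enough that bad variables do not accumulate.

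**Algorithm 2:** Mutator with drop $\mu$.

*Parameters:* $Q$ is the least positive integer with $2^{-Q}\le\varepsilon\mu/(32(Q+1)^2)$, and
$$M=(Q+1)^2,\quad \theta=\frac{\mu}{2M},\quad \xi=\frac{\alpha\varepsilon\theta}{640\sqrt{\varepsilon+\theta}},\quad \eta_1=\frac1{12nQ^2},\quad\eta_2=\frac1{400nQ^3},$$
$$T=\lceil4\eta_2^{-1}\ln(4/\delta)\rceil,\quad \zeta=\frac{\delta}{4T},\quad g=\lceil9600Q^2/\zeta\rceil\lceil\log_2(4/\delta)\rceil.$$

*Input:* a monotone conjunction $h$ with $|h|\le Q$.

1. If $|h|=Q$, return $h$ with probability $1-\zeta$. Otherwise *descend*: pick $j\in\{1,\dots,Q-1\}$ uniformly and return $\mathtt{Select}(h,x_1\wedge\dots\wedge x_j,\theta)$.
2. If $|h|<Q$, return $\mathtt{Select}(h,h',t)$, where $h'$ is formed in one of three ways:
   - With probability $\eta_1$, *grow*: add a random new variable.
   - With probability $\eta_2$, *pad*: add random new variables until the size is $Q$.
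   - Otherwise, choose uniformly among all removals and swaps of one variable. There are at most $nQ$ of these. If $h$ is empty, keep it.

## 3. Foundations for the Lower Bound

Let $4\le k\le n/2$, let $S$ be a uniformly random $k$-subset of the variables, and let $c_S$ be their conjunction. For $f:\{0,1\}^n\to[0,1]$, put

$$f_S=\mathbf E[f\mid c_S=1],\qquad \Lambda=p^2n/k^2.$$

**Lemma 1** (Level-One Inequality). *Let $w=w(f)>0$ and $\pi_i=\mathbf E[fx_i]/w$. Then $\sum_i(\pi_i-p)^2\le\frac12\ln(1/w)$.*

*Proof.* The distribution with density $f/w$ has relative entropy at most $\ln(1/w)$ with respect to $\mathcal B_{n,p}$. Since $\mathcal B_{n,p}$ is a product distribution, this relative entropy is at least the sum of those of the marginals. By Pinsker's inequality, the $i$-th term is at least $2(\pi_i-p)^2$. □

In the next two proofs we reveal the elements $i_1,\dots,i_k$ of $S$ in random order. Let $v_j$ be the mass of $f$ after $x_{i_1},\dots,x_{i_j}$ are fixed to $1$, so that $v_0=w(f)$ and $v_k=f_S$. If $v_{j-1}>0$, then $v_j=v_{j-1}\rho_j/p$, where $\rho_j\in[0,1]$ is the value $\pi_{i_j}$ for the function obtained after $j-1$ restrictions. Given the past, $i_j$ is uniform among at least $n/2$ variables.

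**Lemma 2** (Small Mass Gives a Small Signal). *If $w(f)\le b\le1$ and $\ln(e/b)\le\Lambda$, then*
$$\mathbf E_S\big[(f_S-w(f))^2\big]\le4b^2\ln(e/b)/\Lambda.$$

*Proof.* Lemma 1 gives
$$\mathbf E\big[(v_j-v_{j-1})^2\mid i_1,\dots,i_{j-1}\big]\le\frac{v_{j-1}^2\ln(1/v_{j-1})}{p^2n}\le\frac{v_{j-1}^2\ln(1/b)+b^2}{p^2n}.$$
The second step uses $y^2\ln(1/y)\le1$ with $y=v_{j-1}/b$. (If $v_{j-1}=0$, the increment is zero.)

Let $\sigma^2=\ln(e/b)/(p^2n)$ and $d_j=\|v_j-v_0\|_2$. Since $\|v_{j-1}\|_2\le b+d_{j-1}$, we get $\|v_j-v_{j-1}\|_2\le\sigma(b+d_{j-1})$. Hence $b+d_j\le(1+\sigma)(b+d_{j-1})$. As $k\sigma\le1$, it follows that $d_k\le b((1+\sigma)^k-1)\le2bk\sigma$. □

**Lemma 3** (Guessing Fails). *If $w(f)\ge3e^{-L}$, then $\mathbf{Pr}_S\big(\mathbf E[fc_S]\ge w(f)/3\big)\le k^3(16L/n)^{k-3}$.*

*Proof.* On this event, $\rho_1\cdots\rho_k=\mathbf E[fc_S]/w(f)\ge1/3$. Thus every $v_j$ is at least $w(f)/3\ge e^{-L}$. Since $(3/4)^4<1/3$, at most three of the $\rho_j$ are at most $3/4$.

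Call step $j$ *lucky* if $v_{j-1}\ge e^{-L}$ and $\rho_j>3/4$. By Lemma 1 and $p\le1/2$, at most $8L$ choices of $i_j$ are lucky. So each step is lucky with conditional probability at most $16L/n$. Take a union bound over the $\binom k3$ sets of $k-3$ steps. □

Recall that $\chi^2(P\|P_0)=\sum_y(P(y)-P_0(y))^2/P_0(y)$.

**Lemma 4** (Change of Measure). *Let $P$ and $P_0$ be two laws for a bounded-length sequence of finite-valued observations. Let $\chi_i^2<\infty$ be the divergence of the conditional law of observation $i$ under $P$ from that under $P_0$, given the history. Put $V=\sum_i\chi_i^2$. Then, for every event $A$,*
$$P(A)\le P_0(A)+5\,\mathbf E_0[V]+1/4.$$

*Proof.* Let $v=\ln(5/4)>1/5$. Let $\widetilde P$ draw observation $i$ as $P$ does if $\chi_1^2+\dots+\chi_i^2\le v$, and as $P_0$ does otherwise. This condition depends only on earlier observations. The divergences $\widetilde\chi_i^2$ of $\widetilde P$ sum to at most $v$.

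Let $Z_i$ be the likelihood ratio of $\widetilde P$ to $P_0$ after $i$ observations. Then $\mathbf E_0[Z_i^2\mid\text{history}]=Z_{i-1}^2(1+\widetilde\chi_i^2)$, so $Z_i^2\exp(-\sum_{j\le i}\widetilde\chi_j^2)$ is a supermartingale. The final ratio therefore satisfies $\mathbf E_0[Z^2]\le5/4$. By Cauchy–Schwarz, $\widetilde P$ and $P_0$ are within total variation distance $1/4$.

Finally, $P$ and $\widetilde P$ agree on every sequence with $V\le v$. Hence
$$P(A)\le\widetilde P(A\cup\{V>v\})\le P_0(A)+P_0(V>v)+1/4,$$
and Markov's inequality completes the proof. □

## 4. Analysis of Arbitrary Ecorithms

**Theorem 3** (Lower Bound). *Fix $p\in(0,1/2]$ and $K\ge1$. Let $\varepsilon$ be sufficiently small, $n\ge\ln^4(1/\varepsilon)$, and $k=\lfloor\log_{1/p}(1/\varepsilon)\rfloor$. Suppose that for every target of size $k$, an ecorithm started at $h_0$ succeeds under $\mathcal B_{n,p}$ with drop $\mu$ and total sample size $m$, with probability at least $1/2$. Then, for every $a\in[\varepsilon^K,1]$ with $a\ge\min\{1,3(w(h_0)+\mu)\}$,*
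$$m=\Omega\!\left(\frac{n(a+\varepsilon)}{a^2\varepsilon^2\ln^3(1/\varepsilon)}\right).$$
*The implied constant depends only on $p$ and $K$.*

Put $L=\ln(6/(a\varepsilon))$. Both $k$ and $L$ are $\Theta(\ln(1/\varepsilon))$, and $\varepsilon\le W<\varepsilon/p$. For small $\varepsilon$ we have $4\le k\le n/2$, $\Lambda\ge4L$ and $16L/n\le n^{-1/2}$.

### 4.1 Pruning the Neighborhoods

Call $h$ *light* if $w(h)\le a$, and *heavy* otherwise. Note that $h_0$ is light. Call $h$ a *hit* for $c$ if $w(h)\ge a\varepsilon/2=3e^{-L}$ and $\mathbf E[hc]\ge w(h)/3$.

Evaluating a heavy offspring can be informative. However, rule (2) passes this information on only by selecting the offspring, and a heavy offspring that is not a hit causes too large a drop.

To make this precise, define the *pruned run*. It generates neighborhoods as the ecorithm does and is charged in full for them, but it deletes their heavy members before evaluation. It stops before its charge would exceed $m$. Its *list* consists of $h_0$ and all members of the neighborhoods that it paid for, deleted or not. The list has at most $m+1$ entries.

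**Lemma 5** (Pruning). *For every target of size $k$, the pruned run lists a hit with probability at least $1/2$.*

*Proof.* Implement selection by giving each member an independent exponential clock, with rate equal to its weight. Select the earliest member of Bene, or of Neut if Bene is empty. Use the same coins, clocks and samples in both runs.

Suppose that the runs have agreed so far and that the original run now selects a light member. Deleting heavy members changes the classification of no light member, since classification involves only that member and the parent. So the pruned run selects the same member.

In a successful original run, let $h$ be the first representation that is heavy or $\varepsilon$-optimal. All of its predecessors are light, so $h$ is listed. It remains to show that $h$ is a hit.

**Case $h$ is $\varepsilon$-optimal.** Then $\mathrm{err}(h)\le W/2$. By (1), $\mathbf E[hc]\ge w(h)/2$ and $w(h)\ge W/2\ge a\varepsilon/2$.

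**Case $h$ is heavy.** Then $a<1$, so $\mathrm{err}(h)\le\mathrm{err}(h_0)+\mu/2\le W+w(h_0)+\mu/2\le W+a/3$. By (1), $2\,\mathbf E[hc]\ge w(h)-a/3\ge2w(h)/3$. Also $w(h)>a\ge a\varepsilon/2$. □

### 4.2 Complexity

*Proof of Theorem 3.* Fix the coins and clocks. The pruned run is then determined by at most $m$ bits, each recording whether a light hypothesis errs on a fresh example. Let $P_S$ be their law for the target $c_S$. Let $P_0$ be their law when labels are Bernoulli$(W)$ and independent of the examples.

Consider one bit, for a light hypothesis $h$ of mass $w$. Its means under the two laws are
$$z_0=w+W-2wW,\qquad z_S=z_0-2W(h_S-w).$$
We may assume $w\le1/2$, since otherwise passing to $1-h$ keeps the hypothesis light and merely relabels the bit. Then $z_0\ge(w+W)/2$ and $1-z_0\ge1/2$, so
$$\chi^2=\frac{(z_S-z_0)^2}{z_0(1-z_0)}\le\frac{16W^2(h_S-w)^2}{w+W}.$$

Apply Lemma 2 with $b=\max\{w,\min\{a,W\}\}$. We have $a\varepsilon\le b\le a$ and $b+W\le2(w+W)$. Since $b^2/(b+W)$ increases with $b$,
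$$\mathbf E_S[\chi^2]\le\frac{64W^2b^2L}{(w+W)\Lambda}\le\frac{128W^2a^2L}{(a+W)\Lambda}=:\bar\chi.$$

We may assume $m\le n\varepsilon^{-2K-2}$, since otherwise the theorem holds. Under $P_0$ the list is independent of $S$. By Lemma 3, it contains a hit for $c_S$ with probability at most
$$(m+1)k^3n^{-(k-3)/2}\le2k^3\varepsilon^{-2K-2}n^{-(k-5)/2}\le1/8.\tag{4}$$
The last inequality holds for small $\varepsilon$, because $k=\Theta(\ln(1/\varepsilon))$ and $n\ge\ln^4(1/\varepsilon)$.

Apply Lemma 4 to the event that a hit for $c_S$ is listed, and average over $S$, the coins and the clocks. Under $P_0$ the evaluated hypotheses are independent of $S$, so the average of $\mathbf E_0[V]$ is at most $m\bar\chi$. Lemma 5 now gives
$$1/2\le1/8+5m\bar\chi+1/4.$$
Hence $m\ge1/(40\bar\chi)$, which is the stated bound. □

## 5. Analysis of Our Two Algorithms

### 5.1 Fitness Levels

Small errors can be estimated more precisely than large ones, so we measure progress by
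$$\phi(h)=\sqrt{\mathrm{err}(h)+\varepsilon}.$$
Since $\sqrt{3/2}-\sqrt{7/5}>1/25$,
$$\mathrm{err}(h)\le2\varepsilon/5\ \text{ and }\ \phi(h')\le\phi(h)+\sqrt\varepsilon/25\quad\Longrightarrow\quad h'\text{ is }\varepsilon\text{-optimal}.\tag{5}$$

Call an empirical error $\hat z$ with true value $z$ *accurate* if $|\sqrt{\hat z}-\sqrt z|\le\xi$. In the *corrected run*, whenever one of the two estimates in a generation is inaccurate, both are replaced by their true values. By Proposition 1, the real and corrected runs agree for $g$ generations except with probability $\delta/4$. From now on we analyze the corrected run.

**Lemma 6** (Selection). *In the corrected run:*

*(a) With tolerance $t$, an offspring that lowers $\phi$ by more than $3\xi$ is selected, and one that raises $\phi$ by more than $3\xi$ is rejected.*

*(b) An offspring that does not raise the error is selected with probability at least $1/4$.*

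*(c) Every empirical error is within $2\xi$ of its true value.*

*Proof.* (a) Accuracy gives $|\sqrt{\hat z+\varepsilon}-\sqrt{z+\varepsilon}|\le\xi$. So the empirical values of $\phi$ differ by more than $\xi$, in the correct direction. Both are at least $\sqrt\varepsilon$, so the empirical errors differ by more than $2\xi\sqrt\varepsilon=t/2$. The empirical performances then differ by more than $t$.

(b) Pair up the examples of the offspring and the parent. Before correction, $s(\hat z'-\hat z)$ is a sum of independent, identically distributed terms in $\{-1,0,1\}$, with $1$ no likelier than $-1$. So $\hat z'\le\hat z$ with probability at least $1/2$, and correction preserves this inequality. The offspring is then beneficial or neutral.

(c) We have $|\hat z-z|\le\xi(\sqrt{\hat z}+\sqrt z)\le2\xi$. □

By (3), the error is determined by $(|h|,r)$. It therefore takes at most $M$ values in either algorithm.

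**Lemma 7** (Levels). *Suppose a sequence takes values in a set of at most $M$ reals and never rises by more than $d$ in one step. Then no term exceeds an earlier term by more than $(M-1)d$. Moreover, at most $M-1$ steps lower the sequence by more than $(M-1)d$.*

*Proof.* Sort the values and cut at every gap larger than $d$. Each resulting level has diameter at most $(M-1)d$, and the sequence never moves to a higher level. A decrease of more than $(M-1)d$ moves it to a lower level. □

### 5.2 Convergence and Complexity of the (1+1) EA

**Theorem 4.** *Fix $0<\alpha\le\beta\le1/2$, and let $\kappa=\ln\alpha/\ln\beta$ and $n\ge2$. For every $p\in[\alpha,\beta]$, every target and every initial hypothesis, the following holds with probability at least $1-\delta$: Algorithm 1 is $\varepsilon$-optimal at generation $g$ and has drop at most $\varepsilon^\kappa$ until then. Its total sample size is $\widetilde{\mathcal O}(n/\varepsilon^{2\kappa+1})$.*

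*Proof.* Suppose $\mathrm{err}(h)>2\varepsilon/5$. We claim that with probability at least $1/(enq)$, the offspring lowers $\phi$ by at least $\gamma$. Note that $w\ge\alpha^q$, and that lowering the error by $d$ lowers $\phi$ by at least $d/(2\phi(h))$.

**Case $u=0$ or $|h|<q$.** By (M3) or (M1), one bit flip lowers the error by at least $w/2$. It lowers $\phi$ by at least $w/(4\sqrt2)\ge\gamma$, and it is proposed with probability at least $1/(en)$.

**Case $u\ge1$ and $|h|=q$.** Here $w\le\varepsilon/3$. By (3), $r\ge1$ and $W>\varepsilon/15$. Thus $\phi(h)^2\le W+4\varepsilon/3\le21W$. By (M2), a swap lowers $\phi$ by at least
$$\frac{2Ww}{2\sqrt{21W}}\ge w\sqrt{\varepsilon/315}\ge\gamma.$$
One draw produces this swap with probability at least $1/(en^2)$. A draw is kept only if it removes one of the $q$ variables of $h$, which has probability at most $q/n$. So the swap is proposed with probability at least $1/(enq)$.

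This proves the claim. Such an offspring is selected by Lemma 6(a). By Lemma 7 with $d=3\xi=\gamma/M$, this happens at most $M-1$ times. Counting shows that error at most $2\varepsilon/5$ is reached in expected time at most $enqM$. By restarting, it is reached within $g$ generations except with probability $\delta/2$.

Lemma 7 also shows that $\phi$ never exceeds an earlier value by more than $\gamma\le\sqrt\varepsilon/54$. So (5) applies at generation $g$, and the drop is at most $4\sqrt2\gamma\le\alpha^q\le\varepsilon^\kappa$. Finally, $\alpha^q\ge\alpha(\varepsilon/3)^\kappa$, so $s=\widetilde{\mathcal O}(\varepsilon^{-2\kappa-1})$, while $g=\widetilde{\mathcal O}(n)$. □

### 5.3 Convergence and Complexity with a Larger Drop

In Algorithm 2 we have $Q=\mathcal O(\log(2/(\varepsilon\mu)))$, and
$$p^Q\le\varepsilon\theta/16,\qquad \xi\le\theta\sqrt\varepsilon/1280,\qquad t\le\theta.$$
Let $\ell$ be the least integer with $p^\ell\le\theta/8$. Then $1\le\ell<Q$ and $p^\ell\ge\alpha\theta/8$. We assume $n>Q$. Call the target *short* if $W\ge\varepsilon/4$, which implies $k<Q$, and *long* otherwise.

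**Lemma 8** (Few Bad Variables). *Let the target be short, $|h|<Q$ and $r\le\ell$. A swap of a bad variable for a good one is selected, and so is a removal of a bad variable when $u=0$. A removal or swap that lowers the number of good variables is rejected. If $h=c$, every other offspring is rejected.*

*Proof.* Put $y=p^r$ and $d=Wy/2$. Each listed move changes the error by at least $d$ in the required direction. For removals and swaps this follows from (M1)–(M3). For $h=c$ it holds because, by (3), every other conjunction has error at least $W/2$.

Since $\mathrm{err}(h)+d+\varepsilon\le6(W+y)$, the change in $\phi$ is at least
$$\frac{d}{2\sqrt{6(W+y)}}\ge\frac{Wy}{10\sqrt{W+y}}.$$
The right side increases with $W$ and with $y$. At $W=\varepsilon/4$ and $y=\alpha\theta/8$ it is at least $4\xi$. Apply Lemma 6(a). □

**Lemma 9** (Identification of Short Targets). *From any hypothesis, a short target is reached in expected time at most $4800Q^2/\zeta$, and it is never left.*

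*Proof.* The target is never left by Lemma 8. Divide the run into attempts of up to three phases. When a phase fails, a new attempt begins.

**Phase 1.** This phase is skipped if $|h|=Q$. Otherwise it ends with the first proposal to grow or pad. It succeeds if afterwards $h=c$ or $|h|=Q$.

The size does not increase before the final proposal. When $u=0<r$, a generation shortens $h$ or ends the phase with probability at least $1/(4nQ)$, by (M3) and Lemma 6(b). This happens at most $Q$ times, so the expected number of such generations is at most $4nQ^2$. The final proposal is therefore made in such a generation with probability at most $4nQ^2(\eta_1+\eta_2)\le1/2$.

Otherwise it is made at $c$ or at a hypothesis with $u\ge1$. Independently, it is a proposal to pad with probability $\eta_2/(\eta_1+\eta_2)\ge1/(50Q)$. By (M4) and Lemma 6(b), the phase succeeds with probability at least $1/(400Q)$.

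**Phase 2.** This phase starts at size $Q$ and ends with the first proposal to descend. It succeeds if a hypothesis of size $\ell$ is selected.

With probability at least $1/Q$ we have $j=\ell$. The error then rises by at most $p^\ell+p^Q\le\theta/4$. By Lemma 6(c), the empirical error rises by at most $\theta/4+4\xi\le\theta/2$, so the offspring is beneficial or neutral. The phase succeeds with probability at least $1/(2Q)$.

**Phase 3.** This phase starts at size $\ell$ and succeeds on reaching $c$. It fails at a proposal to pad, or at a proposal to grow made when $r\ge1$. By Lemma 8 and induction, until the phase ends we have $r\le\ell$ and $|h|\le\max\{\ell,k\}<Q$, and the number of good variables never falls.

We first bound the number of variables added by growing. An added variable is either good, or it leaves $r=1$ and $u\ge1$. In the second case, its removal is proposed no more often than its replacement by a good variable, and the replacement is always selected. So with conditional probability at least $1/2$, an addition leads to a new good variable or to the end of the phase before the next addition. This occurs at most $k+1\le Q$ times. Hence the expected number of additions is at most $2Q$.

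When $r=0$ and $h\neq c$, a generation adds a variable with probability at least $\eta_1/4$, by (M4) and Lemma 6(b). The expected number of these generations is thus at most $8Q/\eta_1=96nQ^3$.

When $r\ge1$, a generation lowers $r$ or ends the phase with probability at least $1/(nQ)$, by Lemma 8. In expectation this occurs at most $\ell+2Q+1\le3Q$ times. The expected number of these generations is thus at most $3nQ^2$.

By counting, the phase fails with probability at most $3nQ^2\eta_1+99nQ^3\eta_2\le1/2$.

Altogether, an attempt reaches $c$ with probability at least $1/(1600Q^2)$. Its expected length is at most $1/\eta_1+1/\zeta+1/\eta_2\le3/\zeta$. Both bounds hold from every starting hypothesis, and the lemma follows. □

**Theorem 5.** *Fix $\alpha\in(0,1/2]$, and let $\mu\in(0,1]$ and $n>Q$. For every $p\in[\alpha,1/2]$, every target and every initial hypothesis, the following holds with probability at least $1-\delta$: Algorithm 2 is $\varepsilon$-optimal at generation $g$ and has drop at most $\mu$ until then. Its total sample size is*
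$$\widetilde{\mathcal O}\!\left(\frac{n(\mu+\varepsilon)}{\delta\mu^2\varepsilon^2}\right).$$

*Proof.* By Lemma 6(c), one generation raises the error by at most $\theta/2+4\xi\le\theta$. By Lemma 7, the drop is at most $2M\theta=\mu$.

**Case of a short target.** By Lemma 9 and restarting, the hypothesis at generation $g$ is $c$, except with probability $\delta/4$.

**Case of a long target.** Consider the last $T$ generations. Except with probability $\zeta T=\delta/4$, they contain no proposal to descend. While $|h|<Q$ and $u\ge1$, a generation pads $h$ with probability at least $\eta_2/4$. So, except with a further probability $\delta/4$, some hypothesis in this period has $|h|=Q$ or $u=0$. Its error is at most $W+p^Q\le2\varepsilon/5$. Afterwards only the tolerance $t$ is used. By Lemmas 6(a) and 7, $\phi$ then rises by at most $3M\xi\le\sqrt\varepsilon/25$, and (5) applies.

Correcting the run contributes another $\delta/4$ to the failure probability. Finally, $g=\widetilde{\mathcal O}(n/\delta)$ and $s=\widetilde{\mathcal O}((\mu+\varepsilon)/(\mu\varepsilon)^2)$. □

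## 6. Uniform Setup

An ecorithm has a *uniform setup* for a set of biases if its representation class and all of its rules are the same for each of them. If it is proper, it needs conjunctions that are long enough for the largest bias. Under the smallest bias these have very little mass, so they are expensive starting points.

**Theorem 6** (Optimal Total Sample Size). *Fix $0<\alpha\le\beta\le1/2$ and $\delta\in(0,1/2]$, and put $\kappa=\ln\alpha/\ln\beta$. Let $\varepsilon$ be sufficiently small and $n\ge\ln^4(1/\varepsilon)$. The least total sample size needed to evolve monotone conjunctions with drop $\mu$ is:*

*(a) $\widetilde\Theta(n/(\mu\varepsilon^2))$ for $\mu\in[\varepsilon,1]$, among all ecorithms for the single distribution $\mathcal B_{n,\beta}$;*

*(b) $\widetilde\Theta(n(\mu+\varepsilon)/(\mu\varepsilon)^2)$ for $\mu\in[\varepsilon^\kappa,1]$, among proper ecorithms with a uniform setup for $[\alpha,\beta]$. The lower bound needs only the two biases $\alpha$ and $\beta$.*

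*With no restriction on the drop, it is $\widetilde\Theta(n/\varepsilon^2)$ in both settings.*

*Proof.* Theorem 5 gives the upper bounds.

For the lower bounds, run the ecorithm under $\mathcal B_{n,\beta}$ on the conjunction of all variables. This target has mass $\beta^n\le\varepsilon/2$. The run reaches error at most $\varepsilon/2$ with positive probability. So the representation class contains some $h_0$ of mass at most $\varepsilon$ under $\mathcal B_{n,\beta}$.

For (a), apply Theorem 3 to $h_0$ with $p=\beta$, $K=1$ and $a=\min\{1,6\mu\}$.

For (b), $h_0$ computes a conjunction, so its mass under $\mathcal B_{n,\alpha}$ is $(\beta^{|h_0|})^\kappa\le\varepsilon^\kappa\le\mu$. Apply Theorem 3 with $p=\alpha$, $K=\kappa$ and $a=\min\{1,6\mu\}$.

For unrestricted drop, take $a=1$. □

A smaller drop is a stronger requirement. The lower bounds at the left endpoints therefore hold for all smaller $\mu$, including monotonic evolution.

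They also apply to Algorithms 2 and 3 of Diochnos (2021). When estimates are within $t/2$, as in his analysis, one generation loses at most $2t$ in performance. Lemma 7 then bounds the drop by $2(q+1)^2t$. His tolerance is $\mathcal O(\varepsilon^2)$ for known $p$, and $\mathcal O(\varepsilon^{2\kappa})$ with $\kappa=\log_2(1/\alpha)$ for the uniform setup. For small $\varepsilon$, the drops are thus below $\varepsilon$ and $\varepsilon^\kappa$ respectively.

## 7. Conclusion

For fixed, known $p\le1/2$ and separate samples, the optimal total sample size for monotone conjunctions is inversely proportional to the permitted drop, up to logarithms, for drops between $\varepsilon$ and $1$. The (1+1) EA, suitably tuned, is optimal among quasi-monotonic ecorithms in this sense. Saving a further power of $1/\varepsilon$ requires accepting substantially worse descendants.

Several questions remain. We have not determined the logarithmic factors, and our upper bounds do not cover drop exactly zero or biases above $1/2$. When a neighborhood shares one sample, Appendix A gives a weaker lower bound, which we do not claim is tight.

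## Appendix A. Shared Samples

Some formulations evaluate a whole neighborhood on one sample (Kanade et al., 2010). In that case let $m$ count evaluations, that is, pairs of a member and an example. Theorems 4 and 5 hold with the same proofs.

**Theorem 7.** *With one shared sample per generation, the assumptions of Theorem 3 imply $m=\Omega\big(n/(a\varepsilon\ln^3(1/\varepsilon))\big)$.*

*Proof.* Lemma 5 and (4) are unchanged. Consider one example in a generation with $\lambda$ light members, which is charged at least $\lambda$ evaluations. Let $Y\in\{0,1\}^\lambda$ be the vector of their outputs. Put $f^y(x)=\mathbf{Pr}(Y=y\mid x)$, $w_y=w(f^y)$ and $B=\lambda aL/\Lambda$. Subadditivity of entropy gives $H(Y)\le\lambda a\ln(e/a)\le\lambda aL$.

Call $y$ *rare* if $0<w_y<\tau:=e^{1-\Lambda}$. Let $F$ be the sum of $f^y$ over rare $y$, and let $\rho=w(F)$. Then $\rho\le H(Y)/(\Lambda-1)\le2B$.

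The observation is $Y$ together with the label, except that all rare values with label $1$ are merged into one symbol $\bot$. On seeing $\bot$ we halt the pruned run and count it as having listed a hit. Under $P_0$ this has probability $W\rho\le2WB$. We now bound $\mathbf E_S[\chi^2]$.

**Values that are not rare.** The two labels for $y$ together contribute $\frac W{1-W}(f^y_S-w_y)^2/w_y$. By Lemma 2, the mean of this is at most $8Ww_y\ln(e/w_y)/\Lambda$.

If $\lambda a\ge1/2$, the sum is at most $8W(H(Y)+1)/\Lambda\le24WB$. If $\lambda a<1/2$, the nonzero values have total mass at most $\lambda a$ and contribute at most $16WB$. The zero vector then has mass at least $1/2$. Lemma 2, applied to $1-f^0$ with $b=\lambda a$, bounds its contribution by $8WB$.

**Rare values.** Since $0\le Wf^y_S\le w_y$, the outcomes with label $0$ contribute
$$\sum_{y\text{ rare}}\frac{W^2(f^y_S-w_y)^2}{(1-W)w_y}\le2W(F_S+\rho).$$
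If $\rho>0$, the symbol $\bot$ contributes $W(F_S-\rho)^2/\rho$.

If $\rho\ge\tau$, Lemma 2 gives $\mathbf E_S[(F_S-\rho)^2]\le4\rho^2$, so the total has mean at most $12W\rho\le24WB$. If $\rho<\tau$, then $F_S\le\rho/W$ bounds the total by $5\tau/W$. This is at most $5WB$, because $\Lambda\tau\le2e^{-\Lambda/2}\le2e^{-2L}\le aW^2$.

Thus $\mathbf E_S[\chi^2]\le48WB$. The values of $B$ sum to at most $maL/\Lambda$ over the run. Lemma 4 now gives
$$\frac12\le\frac18+\frac14+(2+5\cdot48)\frac{mWaL}{\Lambda},$$
and the theorem follows. □

By the argument of Theorem 6(b), proper ecorithms with a uniform setup and drop $\varepsilon^\kappa$ need $\widetilde\Omega(n/\varepsilon^{\kappa+1})$ evaluations with shared samples. With drop $\varepsilon$, $\widetilde{\mathcal O}(n/\varepsilon^3)$ suffice. So for these ecorithms, the saving from a larger drop can be an arbitrarily large power of $1/\varepsilon$ under either sampling convention.
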